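# Computational Limits of Decentralized Detection and the Optimality of Second-Order Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the error probability that a polynomial-time algorithm can guarantee when it learns a decentralized detection system from samples. For every fixed message length, it is the value of a Gaussian detection problem. As the message length grows, this value decreases to half the hinge risk of the second-order count kernel, a criterion proposed by Nguyen, Wainwright and Jordan. We also give a semidefinite algorithm that comes within $\epsilon$ of this criterion, for $L$-level quantizers and discriminants of norm $B$, using $O(B^2L/\epsilon^2)$ transmitted bits in total. This order is optimal in all three parameters, even for interactive protocols. The lower bounds use the Unique Games theorem and assume $\mathrm{NP}\ne\mathrm{RP}$.

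## 1 Introduction

In decentralized detection, each of $S$ sensors compresses its observation into a short message, and a fusion center uses the messages to choose between two hypotheses. Nguyen, Wainwright and Jordan [14] asked how to design such a system efficiently when only samples are available. They proposed minimizing a convex loss jointly over the quantizers and a kernel-based fusion rule, and their examples include the hinge loss and the second-order count kernel. Their later work [15] identified the losses for which exact joint minimization is consistent. The joint problem is not convex, however, and neither paper determines what an efficient algorithm can achieve.

Exact design is NP-hard already for two sensors [20]. Hanna et al. [7] prove hardness and inapproximability results for design from training data. It is therefore natural to allow the learned system longer messages than the system with which it is compared. For two parties and a known distribution, Bedaywi et al. [3] recently showed that $O(2^c/\epsilon^2)$ bits suffice to come within $\epsilon$ of the best $c$-bit protocol for a binary decision. They also proved an exponential lower bound for algorithms that must find a *perfect* protocol. That bound does not cover a positive tolerance $\epsilon$, and their algorithm does not cover larger networks.

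We give matching algorithms and lower bounds for any number of sensors. Suppose that some unknown $L$-level quantizer gives the messages $Z$ and the hypothesis $Y$ a joint law close to $\mu$. We show that the best risk an efficient learner can guarantee with $K$-level messages is the value $V_K(\mu)$ of a Gaussian detection problem (Theorem 6). Moreover,

$$\lim_{K\to\infty}V_K(\mu)=\tfrac12\min_f\mathbb E_\mu(1-Yf(Z))_+,$$

where $f$ ranges over the function space of the second-order count kernel. Thus a criterion that appears in [14] as one modeling choice among many is the exact limit of efficient learning. We then determine the communication needed to approach this limit (Theorems 8 and 10). In particular, the bound of [3] for binary decisions is optimal in both $c$ and $\epsilon$.

The Gaussian characterization adapts Raghavendra's method for constraint satisfaction [17], which is known to extend to promise problems [4]. The nearest precedent for the hinge formula is due to Austrin and Håstad [2], who showed that a Boolean predicate is computationally "useless" exactly when it supports a pairwise independent distribution. Our formula gives the exact attainable error for every $\mu$. The communication bound rests on a curvature inequality for correlated Gaussians (Lemma 9), related to an inequality of Chakrabarti and Regev [5].

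All our lower bounds are reductions from Unique Games [10], whose NP-hardness is established in the recent preprint [16]. They depend on that preprint only through the statement quoted in the Appendix.

Section 2 formulates the problem and introduces the Gaussian model. Section 3 characterizes the optimal risk, and Section 4 the optimal communication. Section 5 concludes. The longer proofs are in the Appendix.

## 2 Problem formulation and a Gaussian model

### 2.1 Formulation of the learning problem

Let $P$ be a distribution of $(X,Y)$ on $[M]^S\times\{\pm1\}$, where $[M]=\{1,\dots,M\}$ and $S\ge2$. A *$K$-level system* consists of a quantizer $Q=(Q^1,\dots,Q^S)$, with $Q^t:[M]\to[K]$, and a fusion rule $\gamma:[K]^S\to\{\pm1\}$. Its *risk* is $P(\gamma(Q(X))\ne Y)$.

A *$b$-bit protocol* is a binary tree of depth at most $b$. At each internal node, a specified sensor broadcasts a bit determined by its observation. Each leaf carries a decision. This model includes tandem and tree networks, with or without feedback. A protocol can be represented as a system with $K=2^{2^b}$: each sensor reports its bits at all of its nodes, and $\gamma$ follows the tree. In this representation, $\gamma^{-1}(+1)$ is a disjoint union of at most $2^b$ product sets.

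An *efficient learner* is a randomized algorithm that draws i.i.d. samples from $P$ and outputs a system in time polynomial in $M$, the other parameters being fixed. It *guarantees* $r$ on $P$ if the expected risk of its output is at most $r$. Semidefinite programs and Gaussian samples are computed to inverse-polynomial precision, and we suppress the resulting errors.

Fix a reference alphabet size $L\ge2$. A *profile* is a distribution on $[L]^S\times\{\pm1\}$. For an $L$-level quantizer $Q$, let $P_Q$ be the law of $(Q(X),Y)$. Minima over $Q$ always range over $L$-level quantizers, and distances between profiles are in total variation.

The second-order count kernel of [14] is $\sum_{t,r}\mathbb I[z^t=z'^t]\,\mathbb I[z^r=z'^r]$. Its function space $\mathcal H$ consists of the functions

$$f(z)=\sum_{t<r}f_{tr}(z^t,z^r).$$

Let $\|f\|_*$ be the minimum of $\sum_{t<r}\|f_{tr}\|_\infty$ over such representations. Define

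$$H(\mu)=\tfrac12\min_{f\in\mathcal H}\mathbb E_\mu(1-Yf(Z))_+,\qquad H_{L,B}(P)=\tfrac12\min_{Q,\ \|f\|_*\le B}\mathbb E_P\big(1-Yf(Q(X))\big)_+ .$$

For $S=2$, $H(\mu)$ is the Bayes risk of $\mu$, and $H_{L,1}(P)$ is the least risk of an $L$-level system. For $S\ge3$, $H(\mu)$ can exceed the Bayes risk.

We will use the following elementary fact. If $\Theta$ is uniform on $[-1,1]$, then for all real $w$ and $y\in\{\pm1\}$,

$$\mathbb P(\operatorname{sign}(w-\Theta)\ne y)\le\tfrac12(1-yw)_+. \tag{1}$$

### 2.2 A Gaussian model

Let $\Delta$ be the set of distributions on $[L]^S$. For $\nu\in\Delta$, let $\nu^t$ be its $t$-th marginal. Let $\mathcal N_\nu$ be the Gaussian law on $(\mathbb R^L)^S$ with the same mean and covariance as the indicator vector $(\mathbb I[Z^t=a])_{t,a}$, where $Z\sim\nu$.

A *mixture* is a Borel probability measure $\pi$ on $\Delta\times\{\pm1\}$. Its profile $\bar\pi$ is the law of $(Z,Y)$ when $(\nu,Y)\sim\pi$ and $Z\sim\nu$.

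**Definition 1.** In the *Gaussian model* of $\pi$, we draw $(\nu,Y)\sim\pi$ and then $G_1,\dots,G_d$ independently from $\mathcal N_\nu$. Sensor $t$ observes $(\nu^t,G_1^t,\dots,G_d^t)$. A *Gaussian rule* consists of an integer $d$, stochastic $K$-level quantizers $q^t$ of these observations, and a fusion rule $\gamma$. Let $R(\pi;\gamma)$ be the infimum of the error probability over $d$ and the $q^t$. Set

$$R_K(\pi)=\min_\gamma R(\pi;\gamma),\qquad V_K(\mu)=\sup_{\pi:\,\bar\pi=\mu}R_K(\pi).$$

**Lemma 2.** *The supremum defining $V_K$ is attained, and $V_K$ is continuous. For each $\epsilon>0$, there is a finite list of Gaussian rules with computable Lipschitz quantizers such that, for every $\pi$, some rule in the list has error at most $V_K(\bar\pi)+\epsilon$.*

*Proof.* See the Appendix. □

The next result explains why the hinge loss appears.

**Proposition 3.** *As $K\to\infty$, $V_K(\mu)$ decreases to $H(\mu)$, uniformly in $\mu$.*

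*Proof.* Monotonicity is clear. Since $(1-w)_+=\max_{0\le c\le1}c(1-w)$, linear programming duality gives

$$2H(\mu)=\max\big\{\mathbb E_\mu c(Z,Y):\ 0\le c\le1,\ \ \mathbb E_\mu[c(Z,Y)Yf(Z)]=0\ \text{ for all }f\in\mathcal H\big\}.$$

For an optimal $c$, put $\alpha_y(z)=c(z,y)\mu(z,y)$. The measures $\alpha_+$ and $\alpha_-$ have the same pairwise marginals, and each has mass $H(\mu)$. If $H(\mu)>0$, form a mixture with weight $H(\mu)$ on each of $(\alpha_y/H(\mu),y)$, $y=\pm1$, and represent the rest of $\mu$ by point masses. These two components have opposite labels and identical observation laws in the Gaussian model. Hence $V_K(\mu)\ge H(\mu)$.

Conversely, let $f$ attain $H(\mu)$, and view each $f_{tr}$ as a matrix. Given $\nu$, the statistic

$$\frac1d\sum_{j=1}^d\sum_{t<r}(G_j^t)^\top f_{tr}\,G_j^r$$

has mean $\mathbb E_\nu f$ and variance $O(1/d)$, uniformly in $\nu$. Take $d$ large, and round each Gaussian coordinate to a sufficiently fine and wide finite grid. The fusion center then obtains an estimate of $\mathbb E_\nu f$ with mean absolute error at most $\epsilon$, uniformly in $\nu$. By (1) and Jensen's inequality, thresholding at $\Theta$ has error at most

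$$\tfrac12\mathbb E_\pi(1-Y\mathbb E_\nu f)_++\epsilon\le H(\mu)+\epsilon$$

whenever $\bar\pi=\mu$. For each $\pi$, some fixed threshold does at least as well. This proves pointwise convergence.

Finally, $H$ is the minimum of finitely many linear functions, because the feasible polyhedron of the hinge-loss linear program does not depend on $\mu$. It is therefore continuous, and Dini's theorem gives uniform convergence. □

## 3 The optimal risk of an efficient learner

In this section, we show that an efficient learner can always match the Gaussian model, and that it cannot do better.

### 3.1 A semidefinite relaxation

**Proposition 4.** *For all $S,L,K$ and $\epsilon>0$, there is an efficient learner that uses $O(M)$ samples, outputs a $K$-level system, and guarantees $\min_QV_K(P_Q)+\epsilon$ on every $P$.*

*Proof.* Choose $\delta>0$ so that $V_K$ changes by at most $\epsilon$ over distances at most $3\delta$. Fix a finite $\delta$-net of rational profiles.

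Given samples $(x_i,y_i)_{i=1}^n$, consider a unit vector $v_0$, vectors $v_{t,x,a}$, and distributions $\nu_i\in\Delta$ satisfying

$$\langle v_{t,x_i^t,a},v_0\rangle=\nu_i^t(a),\qquad \langle v_{t,x_i^t,a},v_{r,x_i^r,a'}\rangle=\nu_i(Z^t=a,\ Z^r=a') \tag{2}$$

for all $i,t,r,a,a'$, including $t=r$. Let $\pi$ be the empirical measure of the pairs $(\nu_i,y_i)$. For each $\mu$ in the net, minimize $\|\bar\pi-\mu\|$ subject to (2). This is a semidefinite program.

Round each solution with each rule from Lemma 2, as follows. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_d$ in $v_0^\perp$. For each symbol $x$ seen at sensor $t$, apply $q^t$ to the vectors

$$(\langle v_{t,x,a},v_0\rangle)_a,\qquad (\langle v_{t,x,a},v_0+\xi_j\rangle)_a\quad(j\le d),$$

and store the resulting message. Assign arbitrary messages to unseen symbols. By (2), the vectors associated with sample $i$ follow the Gaussian model for $\nu_i$. The expected empirical risk is therefore the error of the rule under $\pi$. The learner returns the candidate with least empirical risk.

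Let $Q$ minimize $V_K(P_Q)$. Once $n$ exceeds a constant, the empirical profile of $Q$ is within $\delta$ of $P_Q$ with probability at least $1-\epsilon$. The choice $v_{t,x,a}=\mathbb I[Q^t(x)=a]v_0$ is feasible, with each $\nu_i$ a point mass. On this event, for a net point within $\delta$ of $P_Q$, the optimal solution has $\|\bar\pi-P_Q\|\le3\delta$. Some candidate then has expected empirical risk at most $V_K(P_Q)+2\epsilon$.

There are $K^{MS}2^{K^S}$ systems. By Hoeffding's inequality, an additional $O((MS\ln K+K^S)/\epsilon^2)$ samples make the expected uniform deviation between true and empirical risk at most $\epsilon$. The total excess is at most $4\epsilon$, and we rescale $\epsilon$. □

### 3.2 A matching reduction

The reduction below preserves the fusion rule. This will allow us to treat interactive protocols in Section 4.

**Proposition 5.** *Fix $S,L,K$, a mixture $\pi$, and $\epsilon>0$. There is a polynomial-time map from 3-CNF formulas to explicitly tabulated distributions $P$ with the following properties.*

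*(a) If the formula is satisfiable, then $\min_Q\|P_Q-\bar\pi\|\le\epsilon$.*

*(b) Otherwise, for every $\gamma$, every $K$-level system with fusion rule $\gamma$ has risk at least $R(\pi;\gamma)-\epsilon$.*

*Proof.* See the Appendix. □

### 3.3 The characterization

**Theorem 6.** *Fix $S,L\ge2$ and $\epsilon>0$.*

*(a) For every $K$, an efficient learner with $K$-level outputs guarantees $\min_QV_K(P_Q)+\epsilon$ on every $P$. For some $K$ depending only on $S,L,\epsilon$, such a learner guarantees $\min_QH(P_Q)+\epsilon$.*

*(b) Assume $\mathrm{NP}\ne\mathrm{RP}$. Fix any profile $\mu$, any $K$, and any $\delta>0$. No efficient learner with $K$-level outputs guarantees $V_K(\mu)-\epsilon$ on all $P$ with $\min_Q\|P_Q-\mu\|\le\delta$. In particular, no efficient learner whose outputs are protocols of bounded length guarantees $H(\mu)-\epsilon$ on this class. These statements hold even if $P$ is given to the learner.*

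*Proof.* Part (a) combines Propositions 3 and 4.

For (b), choose $\pi$ attaining $V_K(\mu)$, and apply Proposition 5 with accuracy $\min(\delta,\epsilon/2)$. Run the supposed learner on the resulting $P$, and compute the risk of its output from the table. Accept if this risk is less than $V_K(\mu)-\epsilon/2$. An unsatisfiable formula is never accepted. By Markov's inequality, a satisfiable formula is accepted with probability at least $\epsilon/2$. Hence $\mathrm{NP}=\mathrm{RP}$. The statement about protocols follows because they are systems with constant $K$, and $V_K\ge H$. □

One consequence is a classification of the fusion rules for which the existence of a nearly perfect system helps the designer.

**Corollary 7.** *Let $\gamma:[L]^S\to\{\pm1\}$, and let $e_\gamma(P)$ be the least risk of a system with fusion rule $\gamma$. Fix $\epsilon,\delta>0$.*

*(a) If some $f\in\mathcal H$ satisfies $\gamma f\ge1$ everywhere, then an efficient learner with bounded message length guarantees $\frac12(1+\|f\|_\infty)e_\gamma(P)+\epsilon$.*

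*(b) Otherwise, unless $\mathrm{NP}=\mathrm{RP}$, no such learner guarantees $\frac12-\epsilon$ on all $P$ with $e_\gamma(P)\le\delta$.*

*Proof.* In case (a), the hinge loss vanishes when $\gamma$ is correct and is at most $1+\|f\|_\infty$ otherwise. In case (b), Gordan's theorem gives a distribution of $Z$ with $\mathbb E[\gamma(Z)f(Z)]=0$ for all $f\in\mathcal H$. The law $\mu$ of $(Z,\gamma(Z))$ then has $H(\mu)=\frac12$. Apply Theorem 6. □

For the parity of three bits, the hardness in (b) goes back to Håstad [8].

## 4 The optimal amount of communication

The constants in Proposition 4 come from a compactness argument. We now give an algorithm that is polynomial in every parameter, and then show that its communication cost is optimal.

### 4.1 A kernel-based algorithm

We combine a max-norm relaxation [19] with Krivine's rounding [12], in the algorithmic form given in [1]. The rounding result is as follows. Given vectors $u_x,u'_x$ ($x\in[M]$) of norm at most one, one can sample in polynomial time $s,s'\in\{\pm1\}^M$ with

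$$\mathbb E[s(x)s'(x')]=\langle u_x,u'_{x'}\rangle/\kappa,\qquad \kappa=\frac{\pi}{2\ln(1+\sqrt2)}<1.79. \tag{3}$$

**Pairwise voting algorithm:**

(a) Minimize the empirical hinge loss of
$$F(x)=\sum_{t<r}\langle u_{tr,x^t},u'_{tr,x^r}\rangle$$
over vectors and scalars satisfying $|u_{tr,x}|^2,|u'_{tr,x}|^2\le c_{tr}$ and $\sum_{t<r}c_{tr}=B\sqrt L$. This is a semidefinite program.

(b) Independently for $j=1,\dots,b$, choose a pair $(t,r)$ with probability $c_{tr}/(B\sqrt L)$. Apply (3) to its vectors divided by $\sqrt{c_{tr}}$. In the resulting system, sensors $t$ and $r$ send the bits $s(x^t)$ and $s'(x^r)$. Denote their product by $\chi_j(x)$.

(c) Put $\Lambda=\kappa B\sqrt L$, and draw $\Theta$ uniformly from $[-1,1]$. The fusion rule is $\operatorname{sign}\big(\frac\Lambda b\sum_j\chi_j-\Theta\big)$.

**Theorem 8.** *Given $n$ samples, the algorithm runs in time polynomial in $M,S,L,B,b,n$. Its output transmits $2b$ bits in total and has expected risk at most*

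$$H_{L,B}(P)+B\sqrt{\frac Lb}+4B\sqrt{\frac{L(M+\ln S)}n}.$$

*Proof.* The number $f_{tr}(Q^t(x),Q^r(x'))$ is the inner product of a row of $f_{tr}$, whose norm is at most $\sqrt L\|f_{tr}\|_\infty$, with a standard basis vector. After rescaling these vectors, we see that $f\circ Q$ is feasible in step (a) whenever $\|f\|_*\le B$.

By (3), every feasible $F$ equals $\Lambda\,\mathbb E\chi_1$. Thus $F/\Lambda$ lies in the convex hull of a fixed class of at most $S^24^M$ sign functions. Symmetrization, contraction and Massart's lemma [18, Chapter 26] bound the expected supremum of true minus empirical hinge risk by

$$2\Lambda\sqrt{2\ln(S^24^M)/n}\le4\Lambda\sqrt{(M+\ln S)/n}.$$

The minimizer $\widehat F$ therefore satisfies

$$\tfrac12\mathbb E(1-Y\widehat F(X))_+\le H_{L,B}(P)+2\Lambda\sqrt{(M+\ln S)/n}.$$

For each $x$, the average $\frac\Lambda b\sum_j\chi_j(x)$ has mean $\widehat F(x)$ and variance at most $\Lambda^2/b$. By (1), steps (b) and (c) add at most $\Lambda/(2\sqrt b)$. □

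For $S=2$ and $B=1$, this gives the order $L/\epsilon^2$ obtained in [3] for a known distribution.

### 4.2 A matching lower bound

The lower bound rests on the fact that the acceptance probability of a short protocol is almost log-convex in a Gaussian correlation. Call standard Gaussian vectors $U,V\in\mathbb R^N$ *$\rho$-correlated* if they are jointly Gaussian and $\mathbb E\,UV^\top=\rho I$.

**Lemma 9.** *Let $\phi_j,\phi'_j:\mathbb R^N\to[0,1]$ be measurable, and let $g(\rho)=\sum_{j=1}^J\mathbb E\,\phi_j(U)\phi'_j(V)$ for $\rho$-correlated $U,V$. If $|\rho|<1$ and $g(\rho)>0$, then*

$$(\ln g)''(\rho)\ge-\frac{2\ln(J/g(\rho))}{(1-|\rho|)^2}.$$

*Proof.* See the Appendix. □

**Theorem 10.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Let $B$ be an odd positive integer, $S=2B$, $L\ge2$, and $b\ge1$. No efficient learner that outputs $b$-bit protocols guarantees*

$$H_{L,B}(P)+\frac1{4000}\min\Big\{1,\ B\sqrt{L/b}\Big\}$$

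*on every $P$. This holds even if $P$ is given to the learner.*

*Proof.* Write $T=B^2L$. The argument has three steps.

**Step 1: A one-parameter family.** We construct distributions $\nu_s\in\Delta$, for $0\le s\le\frac14$, and a function $f$ with $\|f\|_*\le B$, such that:

(i) Under $\nu_s$, $f(Z)$ equals $+1$ with probability $s$ and $-1$ otherwise.

(ii) The marginals $\nu_s^t$ do not depend on $s$. Up to fixed local changes of coordinates and independent private randomness, the Gaussian observations of the odd-numbered and even-numbered sensors form $\rho(s)$-correlated vectors. Here $\rho$ is affine, $|\rho(s)|\le1/\sqrt2$, and $|\rho'|\le8/\sqrt T$.

Suppose first that $B=1$ and $L\le3$. Use two symbols. Let each $Z^t$ equal $1$ with probability $\frac13$, and let both equal $1$ with probability $s$. Let $f=+1$ when both equal $1$, and $f=-1$ otherwise. Then (i) and (ii) hold with $\rho(s)=(9s-1)/2$.

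In all other cases, let $k$ be the power of two with $2k\le L<4k$, and let $W$ be a $k\times k$ Hadamard matrix. Use the symbols $(i,\sigma)\in[k]\times\{\pm1\}$, and define

$$\Gamma\big((i,\sigma),(i',\sigma')\big)=\sigma\sigma'W_{ii'},\qquad f(z)=\sum_{j=1}^B\Gamma(z^{2j-1},z^{2j}).$$

To sample from $\nu_s$, draw a sign $\chi$ that is $+1$ with probability $s$. Choose signs $\chi_1,\dots,\chi_B$ uniformly subject to $\sum_j\chi_j=\chi$. Then draw the pairs $(Z^{2j-1},Z^{2j})$ independently and uniformly from $\Gamma^{-1}(\chi_j)$. Since $f(Z)=\chi$, (i) holds.

The rows and columns of $\Gamma$ sum to zero. Hence each $Z^t$ is uniform, and any two sensors from different pairs are independent. Each pair has law $(1+\theta\Gamma)/(2k)^2$, where $\theta=(2s-1)/B$.

Replace each sensor's Gaussian vector $G$ by the coordinates

$$\sqrt k\,\big(G(i,+)-G(i,-)\big)\quad\text{and}\quad G(i,+)+G(i,-),\qquad i\in[k].$$

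The vector of sums is uncorrelated with the differences and with all other sensors, and its law does not depend on $s$. It is therefore private randomness. The differences are standard Gaussian, with cross-covariance $\theta W/k$ within a pair and zero across pairs. Since $W/\sqrt k$ is orthogonal, a rotation at each even-numbered sensor gives (ii) with $\rho(s)=(2s-1)/(B\sqrt k)$.

**Step 2: A three-point mixture.** Set

$$J=2^{\max(b,\,8T)},\qquad a=\frac1{60}\sqrt{\frac T{\ln J}}.$$

Since $T\ge2$ and $J\ge2^{16}$, we have

$$2a\le\tfrac14,\qquad 13/J\le a,\qquad a\ge\tfrac1{142}\min\{1,\sqrt{T/b}\}.$$

Let $\pi$ put weights $\frac{16}{21},\frac4{21},\frac1{21}$ on $(\nu_0,-1)$, $(\nu_a,+1)$, $(\nu_{2a},-1)$, respectively. By (i),

$$\tfrac12\mathbb E_{\bar\pi}(1-Yf(Z))_+=\frac{4(1-a)+2a}{21}=\frac{4-2a}{21}. \tag{4}$$

Consider any Gaussian rule whose fusion rule $\gamma$ represents a $b$-bit protocol. Let $g(s)$ be its probability of deciding $+1$ under $\nu_s$, and put $h=g+1/J$. After averaging over private randomness, $h$ is a sum of at most $J+1$ products of the form in Lemma 9. Also $h\ge1/J$. Using $\ln(J(J+1))\le3\ln J$ and $(1-1/\sqrt2)^{-2}\le12$, we obtain

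$$(\ln h)''(s)\ge-72\cdot\frac{64}T\,\ln J=-\frac{1.28}{a^2}.$$

Consequently $h(a)^2\le e^{1.28}h(0)h(2a)\le4h(0)h(2a)$. The inequality between arithmetic and geometric means gives $4h(a)\le16h(0)+h(2a)$. The error of the rule is thus

$$\frac{16g(0)+4(1-g(a))+g(2a)}{21}\ge\frac{4-13/J}{21}\ge\frac{4-a}{21}. \tag{5}$$

**Step 3: The reduction.** Apply Proposition 5 to $\pi$, with $K=2^{2^b}$ and a small accuracy $\epsilon$. For satisfiable formulas, (4) gives $H_{L,B}(P)\le(4-2a)/21+B\epsilon$. For unsatisfiable formulas, (5) shows that every $b$-bit protocol has risk at least $(4-a)/21-\epsilon$. Since $a/21\ge\frac1{3000}\min\{1,\sqrt{T/b}\}$, the stated guarantee would separate the two cases, as in the proof of Theorem 6(b). □

**Remarks.** By Theorems 8 and 10, the worst-case communication needed for a small excess risk $\epsilon$ is $\Theta(B^2L/\epsilon^2)$. For two sensors, coming within $\epsilon$ of the optimal $L$-level system therefore costs an efficient designer $\Theta(L/\epsilon^2)$ bits. That optimal system can be run as a protocol of $c=\lceil\log_2L\rceil+1$ bits. This gives the lower bound $\Omega(2^c/\epsilon^2)$ announced in the Introduction.

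## 5 Conclusions

We have shown that the guarantees available to efficient, distribution-free decentralized detection are those of a Gaussian model. With long enough messages, they are given by the hinge loss with the second-order count kernel. Higher-order kernels, other losses and interaction among the sensors cannot improve this worst-case limit.

Several questions remain. Our results concern the criterion of [14], and do not show that the coordinate descent method proposed there attains it. Our lower bounds keep the message length fixed as $M$ grows. Finally, Theorem 10 uses $2B$ sensors, and the optimal rate is not determined when $S\ge3$ is fixed and $B$ is large.

## Appendix

**Proof of Lemma 2.** Fix $\pi$. Each stochastic quantizer can be approximated in $L^1$, under the law of its observation, by a Lipschitz quantizer with a finite rational description. The error probability changes by at most the sum of the approximation errors. We may therefore restrict to such rules.

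Since $\mathcal N_\nu$ is weakly continuous in $\nu$, the error of such a rule is a continuous linear function of $\pi$ in the weak topology. Thus $R_K$ is concave and upper semicontinuous. The space of mixtures is compact and $\pi\mapsto\bar\pi$ is continuous and linear. It follows that the supremum is attained, and that $V_K$ is concave and upper semicontinuous.

Given $\eta\in(0,1)$, every $\mu'$ close enough to $\mu$ has the form $(1-\eta)\mu+\eta\mu''$ for some profile $\mu''$. Hence $V_K(\mu')\ge(1-\eta)V_K(\mu)$, which proves lower semicontinuity.

For each rule, the mixtures on which its error is less than $V_K(\bar\pi)+\epsilon$ form an open set. These sets cover all mixtures, and a finite subcover gives the list. □

**Proof of Proposition 5.** We use two external results.

*Unique Games theorem* [16]. For every $\zeta\in(0,\frac12)$, there are an integer $d$ and a polynomial-time map from 3-CNF formulas to bipartite graphs whose edges $e=(u,v)$ carry permutations $\sigma_e$ of $[d]$, with the following property. Say that a labeling $\ell$ satisfies $e$ if $\sigma_e(\ell(v))=\ell(u)$. If the formula is satisfiable, some labeling satisfies at least a $1-\zeta$ fraction of the edges. Otherwise, every labeling satisfies at most a $\zeta$ fraction.

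For a vector-valued function $F$ on a finite product probability space $\Omega^d$, write $F=\sum_{A\subseteq[d]}F_A$ for its orthogonal (Efron–Stein) decomposition. Its degree is the largest $|A|$ with $F_A\ne0$. The influence of $i$ is $\sum_{A\ni i}\|F_A\|_2^2$. The *Gaussian version* $\widetilde F$ is obtained by expanding $F$ in products of an orthonormal basis of $L^2(\Omega)$ containing $1$, and replacing the nonconstant basis functions by independent standard Gaussians.

*Invariance principle* ([13]; for Lipschitz functions, [9, Section 3]). Given $\alpha,\epsilon>0$, an integer $D$, and a Lipschitz function $\Psi$ on a Euclidean space, there is $\tau>0$ with the following property, for every $d$. Suppose all atoms of $\Omega$ have mass at least $\alpha$. If every coordinate of $F$ has degree at most $D$, variance at most one, and all influences at most $\tau$, then $|\mathbb E\Psi(F)-\mathbb E\Psi(\widetilde F)|\le\epsilon$.

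We prove the proposition with $5\epsilon$ in place of $\epsilon$, assuming $\epsilon<1$. The composition and decoding follow the pattern of [11, 17].

**Step 1: A channel with finitely many output laws.** Let $\eta=\epsilon/S$. Let $\mathcal M$ be the finite set of distributions on $[L]$ whose entries are positive multiples of $1/\lceil L/\eta\rceil$. For each distribution $m$ on $[L]$, rounding up shows that some $m^*\in\mathcal M$ satisfies $m^*\ge(1-\eta)m$. Take the first such $m^*$ in a fixed order.

Let the channel $C_m$ keep its input with probability $1-\eta$, and otherwise draw a fresh symbol from $(m^*-(1-\eta)m)/\eta$. It maps the law $m$ to $m^*$. Acting on functions by conditional expectation, it fixes constants. If $\mathbb E_{m^*}\phi=0$, then $C_m\phi=(1-\eta)(\phi-\mathbb E_m\phi)$. This function has mean zero under $m$, and

$$\|C_m\phi\|_{L^2(m)}^2\le(1-\eta)^2\mathbb E_m\phi^2\le(1-\eta)\|\phi\|_{L^2(m^*)}^2.$$

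By tensorization, $C_m^{\otimes d}$ maps the decomposition of $F$ under $m^*$ to that of $C_m^{\otimes d}F$ under $m$, and

$$\|C_m^{\otimes d}F_A\|_2^2\le(1-\eta)^{|A|}\|F_A\|_2^2. \tag{6}$$

**Step 2: Parameters and construction.** Let $\Pi$ be Euclidean projection onto the probability simplex in $\mathbb R^K$. For a fusion rule $\gamma$ and a label $y$, define

$$\Psi_{\gamma,y}(p^1,\dots,p^S)=\sum_{k\in[K]^S:\ \gamma(k)\ne y}\ \prod_{t=1}^S(\Pi p^t)_{k^t}.$$

This function takes values in $[0,1]$ and is $\sqrt K$-Lipschitz in each argument. Choose, in order:

- $D$ such that $S\sqrt K(1-\eta)^{D/2}\le\epsilon$;
- $\alpha>0$ such that, with $\pi$-probability at least $1-\epsilon$, every nonzero atom of $\nu$ has mass at least $\alpha$;
- $\tau\le1$ from the invariance principle, valid for all the functions $\Psi_{\gamma,y}$;
- $\zeta=\epsilon\tau^2/(4SD|\mathcal M|)$, which determines $d$.

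Given the unique game for a formula, define $P$ as follows. Draw $(\nu,Y)\sim\pi$, and draw $Z_1,\dots,Z_d$ independently from $\nu$. For each $t$, pass $Z^t_1,\dots,Z^t_d$ independently through $C_{\nu^t}$ to obtain a string $w^t\in[L]^d$. Independently, let $u$ be the left endpoint of a random edge, and draw independent random edges $e_t=(u,v_t)$ at $u$. Sensor $t$ observes

$$X^t=(v_t,\ w^t\circ\sigma_{e_t}).$$

The law of $(w^1,\dots,w^S,Y)$ lives on a fixed finite set and does not depend on the formula. Replacing it by a rational approximation costs at most $\epsilon$ in total variation, after which $P$ can be tabulated in polynomial time. We analyze the exact law and allow for this additional $\epsilon$.

**Step 3: Satisfiable formulas.** Given a labeling $\ell$ that satisfies a $1-\zeta$ fraction of the edges, put $Q^t(v,w)=w_{\ell(v)}$. With probability at least $1-S\zeta-S\eta\ge1-2\epsilon$, all $S$ edges are satisfied and no channel alters coordinate $\ell(u)$. Then $Q(X)=Z_{\ell(u)}$. Since $(Z_{\ell(u)},Y)$ has law $\bar\pi$, part (a) follows.

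**Step 4: Unsatisfiable formulas.** Fix a $K$-level system with fusion rule $\gamma$. Let $F_v^t(w)\in\mathbb R^K$ be the indicator vector of sensor $t$'s message on $(v,w)$. Set

$$F_u^t(w)=\mathbb E_{e=(u,v)}F_v^t(w\circ\sigma_e).$$

For $m\in\mathcal M$, let $I_i^m(F)=\sum_{A\ni i,\ |A|\le D}\|F_A\|_2^2$, computed under $m^{\otimes d}$. This quantity is convex in $F$. For simplex-valued $F$, it is at most one, and its sum over $i$ is at most $D$.

Call $u$ *bad* if $I_i^m(F_u^t)\ge\tau$ for some $t,m,i$, and label each bad $u$ with such an $i$. By convexity, at least a $\tau/2$ fraction of its edges have $I^m_{\sigma_e^{-1}(i)}(F_v^t)\ge\tau/2$. For each $v$, list all $j$ such that $I_j^m(F_v^t)\ge\tau/2$ for some $t$ and $m$. The list has at most $2SD|\mathcal M|/\tau$ entries. Label $v$ by a random entry when the list is nonempty, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least

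$$\mathbb P(u\text{ is bad})\cdot\frac{\tau^2}{4SD|\mathcal M|}.$$

This is at most $\zeta$, so $\mathbb P(u\text{ is bad})\le\epsilon$.

Fix a vertex $u$ that is not bad. For any distribution $m$ on $[L]$, define

$$h_m^t=C_m^{\otimes d}F_u^t,\qquad \widehat h_m^t=C_m^{\otimes d}\sum_{|A|\le D}(F_u^t)_A,$$

where the decomposition is taken under $m^*$. Given $u,\nu,Y$ and $Z_1,\dots,Z_d$, the messages are independent, with laws $h^t_{\nu^t}(Z^t_1,\dots,Z^t_d)$. The conditional error probability is therefore $\Psi_{\gamma,Y}(h^1_{\nu^1},\dots,h^S_{\nu^S})$. By (6) and the choice of $D$, replacing $h$ by $\widehat h$ changes its expectation by at most $\epsilon$.

Regard $\widehat h^t_{\nu^t}$ as a function on $(\operatorname{supp}\nu)^d$. By (6), it has degree at most $D$, variance at most one, and influences at most $\tau$. Outside a set of $\nu$ of probability at most $\epsilon$, the invariance principle lets us pass jointly to the Gaussian versions at a further cost of $\epsilon$.

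Gaussian substitution is affine in each coordinate and preserves first and second moments. It therefore turns the indicator vectors of $Z_1,\dots,Z_d$ into independent vectors $G_1,\dots,G_d\sim\mathcal N_\nu$. The resulting expectation is exactly the error of the Gaussian rule with fusion rule $\gamma$ and quantizers

$$q^t(m,g_1,\dots,g_d)=\Pi\Big(\sum_{w\in[L]^d}\widehat h_m^t(w)\prod_{i=1}^dg_i(w_i)\Big).$$

This rule is admissible because $q^t$ depends on $\nu$ only through $m=\nu^t$. The risk conditional on $u$ is thus at least $R(\pi;\gamma)-3\epsilon$. Allowing for bad vertices and the rational approximation proves (b). □

**Proof of Lemma 9.** We first treat a single term $p(\rho)=\mathbb E\,\phi(U)\phi'(V)$ at $\rho=0$, assuming $p(0)>0$. Let $m$ and $I+D$ be the mean and covariance of the law with density $\phi/\mathbb E\phi$ relative to the standard Gaussian. Define $m'$ and $D'$ from $\phi'$ in the same way. The Hermite expansion gives

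$$\frac{p(\rho)}{p(0)}=1+\rho\langle m,m'\rangle+\frac{\rho^2}2\big\langle D+mm^\top,\ D'+m'm'^\top\big\rangle+O(\rho^3).$$

Since $D,D'\succ-I$,

$$(\ln p)''(0)=\langle D,D'\rangle+m^\top D'm+m'^\top Dm'\ge\langle D,D'\rangle-|m|^2-|m'|^2. \tag{7}$$

Put $\psi(\lambda)=\lambda-\ln(1+\lambda)\ge0$. For $\lambda,\lambda'>-1$,

$$\psi(\lambda)+\psi(\lambda')+\lambda\lambda'=\psi(\lambda+\lambda'+\lambda\lambda')\ge0.$$

In terms of orthonormal eigenbases, $\langle D,D'\rangle=\sum_{i,j}\lambda_i\lambda'_j\langle e_i,e'_j\rangle^2$. The weights $\langle e_i,e_j'\rangle^2$ form a doubly stochastic matrix, so

$$\langle D,D'\rangle\ge-\operatorname{tr}\psi(D)-\operatorname{tr}\psi(D'). \tag{8}$$

The law with density $\phi/\mathbb E\phi$ has relative entropy at most $\ln(1/\mathbb E\phi)$ with respect to the standard Gaussian. Among laws with a given mean and covariance, the Gaussian minimizes this relative entropy. Hence

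$$|m|^2+\operatorname{tr}\psi(D)\le2\ln(1/\mathbb E\phi),$$

and likewise for $\phi'$. Together with (7) and (8), this yields $(\ln p)''(0)\ge2\ln p(0)$. Equivalently,

$$p''(0)\ge\frac{p'(0)^2}{p(0)}+2p(0)\ln p(0). \tag{9}$$

For general $\rho$, we shift the correlation using common randomness, as in [6]. Let $r=|\rho|$, and write

$$U=\sqrt r\,\xi+\sqrt{1-r}\,U_0,\qquad V=\operatorname{sign}(\rho)\sqrt r\,\xi+\sqrt{1-r}\,V_0,$$

where $U_0,V_0$ are $\delta$-correlated and $\xi$ is an independent standard Gaussian vector. Conditioning on $\xi$ gives

$$g_0(\delta):=g(\rho+(1-r)\delta)=\sum_{j=1}^J\mathbb E_\xi\,p_{j,\xi}(\delta),$$

where each $p_{j,\xi}$ is a single term of the kind just considered. Each is a power series whose coefficients have absolute sum at most one, so we may differentiate under the expectation. Terms with $p_{j,\xi}(0)=0$ vanish identically.

Now sum (9) over $j$ and average over $\xi$. Applying the Cauchy–Schwarz inequality to the first term and Jensen's inequality to the second gives

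$$g_0''(0)\ge\frac{g_0'(0)^2}{g_0(0)}+2g_0(0)\ln\frac{g_0(0)}J.$$

Since $(\ln g_0)''(0)=(1-r)^2(\ln g)''(\rho)$, the lemma follows. □
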